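# Learning GLAV Schema Mappings with Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ten Cate, Dalmau and Kolaitis proved that GAV schema mappings can be learned exactly, in polynomial time, with membership and equivalence queries. We study the same model for GLAV mappings, whose constraints have arbitrary conjunctive queries on both sides.

We give an algorithm that learns every GLAV mapping. Its running time is polynomial whenever the number of variables shared by the two sides of a constraint is bounded. This covers GAV and LAV mappings, and it places no other restriction on either side. The same classes are efficiently PAC learnable with membership queries. We also prove that the bound cannot simply be dropped: unless NP has quasi-polynomial-time algorithms, the class of all GLAV mappings is not efficiently exactly learnable, even over fixed schemas of arity two.

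**Keywords:** schema mappings, tuple-generating dependencies, exact learning

## 1. INTRODUCTION

A schema mapping describes, by logical constraints, how the data in a source database relates to the data in a target database. Such constraints are often harder to write than to illustrate, which has motivated methods for deriving them from examples.

Ten Cate, Dalmau and Kolaitis [19] analyzed this task in Angluin's model of exact learning. The learner may ask whether a given target instance is a solution for a given source instance (a *membership query*). It may also propose a mapping and receive a counterexample if the proposal is wrong (an *equivalence query*). The main theorem of [19] states that these queries suffice to learn GAV mappings in polynomial time.

A GAV constraint has a single atom on its right-hand side and cannot introduce new values. The standard language of data exchange consists of the more general *GLAV constraints*
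$$\forall \mathbf x\,\mathbf y\,\big(\phi(\mathbf x,\mathbf y)\to\exists \mathbf z\,\psi(\mathbf x,\mathbf z)\big),$$
where $\phi$ and $\psi$ are conjunctions of atoms. The variables occurring on both sides are *exported*. The *width* of a mapping is the largest number of exported variables in one of its constraints. We write $\mathrm{GLAV}(\mathbf S,\mathbf T)$ for the class of GLAV mappings from schema $\mathbf S$ to schema $\mathbf T$, and $\mathrm{GLAV}_k(\mathbf S,\mathbf T)$ for those of width at most $k$.

**THEOREM A.** *For all schemas $\mathbf S,\mathbf T$, there is an algorithm that exactly learns $\mathrm{GLAV}(\mathbf S,\mathbf T)$ with membership and equivalence queries. On a goal of length $n$ and width $k$, it uses only hypotheses of width at most $k$ and runs in time $(n+m)^{O(k+1)}$, where $m$ is the length of the longest counterexample so far. In particular, $\mathrm{GLAV}_k(\mathbf S,\mathbf T)$ is efficiently exactly learnable for every $k$.*

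The width of a GAV mapping is at most the maximum arity of $\mathbf T$. The width of a LAV mapping, whose constraints have a single atom on the left, is at most the maximum arity of $\mathbf S$. Theorem A covers both classes, and also mappings in which both sides are arbitrarily large and cyclic. The algorithm needs to know neither $n$ nor $k$.

Our second result shows that the exponent has to depend on the width.

**THEOREM B.** *There are schemas $\mathbf S,\mathbf T$ of arity at most two such that $\mathrm{GLAV}(\mathbf S,\mathbf T)$ is not efficiently exactly learnable with membership and equivalence queries, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

Our algorithm never evaluates its own hypotheses, which would be NP-hard. It therefore also extends the PAC learnability of GAV mappings with membership queries, proved in [20].

**THEOREM C.** *For all $\mathbf S,\mathbf T$ and $k$, the class $\mathrm{GLAV}_k(\mathbf S,\mathbf T)$ is efficiently PAC learnable with membership queries.*

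A central difficulty is that existential variables can be witnessed by source values. Consider the constraint
$$P(x)\to\exists y,z\,(E(x,y)\wedge E(z,y)\wedge Q(z)).$$
Neither $\{E(a,b)\}$ nor $\{Q(a)\}$ is a solution for $\{P(a)\}$, but their union is. So, unlike in the GAV case, there is no obvious way to test one application of a constraint while satisfying all the others. Section 3 overcomes this effect for bounded width, and Section 4 exploits it for unbounded width.

## 2. PRELIMINARIES

### 2.1 Databases and schema mappings

The schemas $\mathbf S,\mathbf T$ are fixed. An *instance* $I$ is a finite set of facts, and $adom(I)$ is the set of its values. Homomorphisms and direct products are defined as usual.

When a source instance $I$ is under discussion, its values are *constants* and all other values are *nulls*. We write $J\to_I J'$ if some homomorphism from $J$ to $J'$ fixes the constants. The *blocks* of $J$ are the connected components of the graph on its facts in which two facts are adjacent if they share a null.

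We view a constraint as a pair $C=(A,B)$ of nonempty instances whose values are variables. Here $A$ is the *body* and $B$ is the *head*. Variables occurring only in $B$ are *existential*. A mapping is a finite set of constraints.

A *trigger* in $I$ is a pair $(C,h)$, where $C=(A,B)$ belongs to the mapping and $h:A\to I$ is a homomorphism. Let $f$ be a function on $adom(I)$. An *$f$-witness* for the trigger in $J$ is a homomorphism $B\to J$ that agrees with $fh$ on the exported variables. The triple $(I,f,J)$ is *positive* if every trigger in $I$ has an $f$-witness in $J$, and *negative* otherwise. We omit $f$ when it is the identity. Thus $(I,J)$ is a positive example exactly when $J$ is a *solution* for $I$. Solutions are preserved under $\to_I$.

Take $adom(I)$ together with a fresh copy of $adom(J)$, and extend $f$ by sending each copy to its original. The *pullback* $f^*J$ consists of all target facts over these values whose image lies in $J$. It has polynomial size, and the following are immediate.

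- $K\to_I f^*J$ if and only if some homomorphism $K\to J$ agrees with $f$ on constants.
- A trigger has a witness in $f^*J$ if and only if it has an $f$-witness in $J$.

Hence one membership query decides whether $(I,f,J)$ is positive.

### 2.2 Learning models

We use the definitions of [3, 4, 19]. A membership query returns the label of an example $(I,J)$. An equivalence query submits a mapping from the class being learned. It returns either "yes" or an example on which that mapping and the goal disagree.

A deterministic learner is *efficient* if, at every moment, its running time is bounded by a fixed polynomial in $n$ and $m$. Here $n$ bounds the length of the goal, and $m$ is the length of the longest counterexample so far. Our lower bound holds even if the learner is given $n$.

A PAC learner with membership queries receives $n,\epsilon,\delta$ and random labeled examples. With probability at least $1-\delta$, it must output a mapping in the class with error at most $\epsilon$. It is efficient if it runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the length of the longest example.

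### 2.3 Related work

The closest results are the GAV algorithm of [19], implemented in [21], and its PAC counterpart [20]. Ten Cate and Dalmau [18] reduce the learning of LAV mappings to the learning of conjunctive queries, and learn c-acyclic LAV mappings with membership queries alone. Over fixed schemas, GAV constraints have finitely many possible heads and LAV constraints have finitely many possible bodies, up to renaming. In our setting both sides must be discovered together.

The lower bounds for exact learning in [19] allow only one kind of query at a time. Khardon's algorithm for function-free Horn theories [11] is exponential in the number of variables. Konev et al. [13] learn description logic ontologies from entailments, and Hosemann et al. [9] study the fitting of dependencies to given examples.

We borrow several techniques. Taking products of examples and minimizing them comes from [5, 19]. The instance $N^+$ in Section 3.2 is inspired by frontier constructions [15, 18]. Section 4 uses duals of trees [15, 2], small-bias sets [14], and masking ideas from private circuits and zero-knowledge PCPs [10, 12]. Randomized proofs were used for covering problems by Feige and Kilian [7]. Product constructions were used for hardness of proper learning in [1] and, with membership queries, in [8].

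## 3. EFFICIENT EXACT LEARNABILITY FOR BOUNDED WIDTH

Throughout this section, triggers and solutions refer to a goal of length $n\ge2$ and width $k$. A subroutine is *efficient* if it takes time $n^{O(k+1)}s^{O(1)}$ on inputs of length $s$, using membership queries.

The algorithm stores source instances, each with a solution. Positive examples refine the stored solutions, and negative examples supply new source instances. Most of the work goes into bounding the number of stored instances.

### 3.1 Positive examples

A solution is *trimmed* if no proper subinstance of it is a solution and each of its blocks contains at most $k$ constants.

**LEMMA 3.1.** *Let $I$ have at most $n$ values. Every trimmed solution for $I$ has at most $n^{k+1}$ facts and at most $n^{k+1}$ nulls. From any solution $J$, one can efficiently compute a trimmed solution $\mathsf{trim}(J)$ with $\mathsf{trim}(J)\to_I J$.*

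PROOF. A minimal solution is a union of images of witnesses, with at most one witness for each constraint and each assignment to its exported variables. This gives the bounds.

For each set $D$ of at most $j$ constants, take a copy of $J$ in which all values outside $D$ are replaced by fresh nulls. Let $J_j$ be the union of these copies. Then $J_j\to_I J$, and $J_k$ is a solution. Find the least $j$ for which $J_j$ is a solution, and delete facts from $J_j$ as long as it remains one. □

Each block $K$ of a trimmed solution for $I$ yields a constraint $(I,K)$ with at most $k$ exported variables.

**LEMMA 3.2.** *Let $I$ have at most $n$ values, let $J$ be a trimmed solution for $I$, and let $(I',J')$ be a positive example of length $m$. In time $(n+m)^{O(k+1)}$, one can either find a trimmed solution for $I$ with more nulls than $J$, or correctly conclude that $(I',J')$ satisfies $(I,K)$ for every block $K$ of $J$.*

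PROOF. Go through all blocks $K$ and all functions $d:D\to adom(I')$, where $D$ is the set of constants of $K$. Form $P$ from $J\times J'$ as follows. For $c\in D$, rename $\langle c,d(c)\rangle$ to $c$. For each constant $c\notin D$, merge all pairs $\langle c,b\rangle$ into $c$. The remaining pairs are nulls. If $P$ is a solution and $\mathsf{trim}(P)$ has more nulls than $J$, return $\mathsf{trim}(P)$.

Suppose that $(I',J')$ violates $(I,K)$ under a homomorphism $g:I\to I'$. We show that $d=g|_D$ succeeds. For each trigger $(C,h)$ in $I$, pairing its witness in $J$ with a witness of $(C,gh)$ in $J'$ gives a witness in $P$. So $P$ is a solution.

Let $\varphi:\mathsf{trim}(P)\to_I P$, and let $\pi:P\to_I J$ be the first projection. The image of $\pi\varphi$ is a solution, so it is all of $J$. In particular, every null of $J$ is the image of a null. If $\mathsf{trim}(P)$ had no more nulls than $J$, then $\pi\varphi$ would be an isomorphism. We would obtain $\sigma:J\to_I P$ with $\pi\sigma$ the identity. The instance $\sigma(K)$ contains no merged value, so its second coordinates define a homomorphism $K\to J'$ extending $d$. This contradicts the choice of $g$. □

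### 3.2 Negative examples

A *separation* for $I$ is a pair $(N,K)$ of target instances such that

1. $N$ and $K$ have no null in common;
2. $K\not\to_I N$, but $K'\to_I N$ for every $K'\subsetneq K$;
3. $N\cup K$ is a solution for $I$.

It is *proper* if $N$ is not a solution. The first two conditions imply that $N\cap K=\emptyset$ and that
$$N\cup K'\to_I N\quad\text{for all }K'\subsetneq K.\tag{1}$$

Let $\mu(K)$ be the sum of the numbers of facts, values and nulls of $K$. In a proper separation, some trigger has a witness in $N\cup K$ but none in $N$. By (1), the image of this witness contains $K$. Thus $K$ has at most $n$ facts and at most $n$ values, and $\mu(K)\le 3n$.

**LEMMA 3.3.** *From a non-solution $N$ and a solution $X$ for $I$, one can efficiently compute a proper separation $\mathsf{sep}(N,X)=(N',K)$ such that $N\subseteq N'$, $K\subseteq X$ up to renaming nulls, and $|adom(N')|\le|adom(N)|+n|adom(X)|$.*

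PROOF. Make the nulls of $X$ fresh, and start with $(N',K)=(N,X)$. Consider each fact $e\in X$ in turn. If $N'\cup(K\setminus\{e\})$ is a solution, delete $e$ from $K$. Otherwise, add to $N'$ a copy of $K\setminus\{e\}$ with fresh nulls.

Throughout, $N'\cup K$ is a solution and $N'$ is not, so $K\not\to_I N'$. At the end, every proper subinstance of $K$ maps into one of the added copies. One copy was added for each surviving fact, so there are at most $n$ copies. □

Fix a separation $(N,K)$ for $I$, and let $\mathbf c=(c_1,\dots,c_l)$ list the constants of $K$. We define an instance $N^+$. Its values are the constants and, as new nulls, the pairs $\langle v,v'\rangle$ with
$$v\in adom(I)\cup adom(N\cup K),\qquad v'\in adom(I)\cup adom(N).$$
Let $\pi_1,\pi_2$ fix the constants and project the pairs. A pair whose first coordinate is a constant is a *stand-in*. A fact $e$ over these values belongs to $N^+$ if one of the following holds:

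- $\pi_1(e)\in N$;
- $\pi_1(e)\in K$ and $e$ contains a stand-in;
- $\pi_1(e)\in K$ and $\pi_2(e)\in N$.

**LEMMA 3.4.** *$(N^+,K)$ is a separation for $I$, and $\pi_1:N^+\to_I N\cup K$.*

PROOF. The statement about $\pi_1$ is immediate. Sending each null $v$ to $\langle v,v\rangle$ shows that $N\to_I N^+$. It remains to prove $K\not\to_I N^+$.

Suppose $\sigma:K\to_I N^+$. By (1), the image of $\pi_1\sigma$ contains $K$, and by cardinality it equals $K$. So $\pi_1\sigma$ permutes the values of $K$ and sends nulls to nulls. Hence $\sigma(K)$ contains no stand-in, and all its facts are of the third kind. Then $\pi_2\sigma:K\to_I N$, a contradiction. □

We may therefore repeat the construction on $(N^+,K)$ and obtain $N^{++}$.

A *lift* is a triple $L=(I',g,\mathbf a)$, where $g:I'\to I$ is a homomorphism and $\mathbf a$ is a tuple over $adom(I')$ with $g(\mathbf a)=\mathbf c$. Put $f_L(a_i)=c_i$, and $f_L(b)=\langle g(b),g(b)\rangle$ for all other values $b$ of $I'$. For $Y\in\{N^+,N^{++}\}$, we read these pairs as stand-ins of $Y$, and say that $L$ *fails in* $Y$ if $(I',f_L,Y)$ is negative.

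The next notions are used only in the analysis. A *key* is a pair $(C,\theta)$, where $C=(A,B)$ is a goal constraint and $\theta$ maps some of its exported variables onto a set $\{1,\dots,l\}$ with $l\ge0$. There are at most $n(k+1)^k$ keys.

An instance with a distinguished $l$-tuple, $(I',\mathbf a)$, *fits* the key *via* $h:A\to I'$ if $h(x)=a_{\theta(x)}$ for all $x\in\operatorname{dom}\theta$. It is *critical* for the key if it fits the key and $h(A)=I'$ for every such $h$.

Let $B_\theta$ consist of the atoms of $B$ whose exported variables all lie in $\operatorname{dom}\theta$. The key *obstructs* an instance $Y$ if no homomorphism $B_\theta\to Y$ sends each exported variable $x$ to $c_{\theta(x)}$.

**LEMMA 3.5.** *Let $L=(I',g,\mathbf a)$ be a lift. If a trigger $(C,h)$ in $I'$ has no $f_L$-witness in $N^+$, then $(I',\mathbf a)$ fits, via $h$, a key that obstructs $N$. In particular, $l\le k$ and the image of $h$ contains $\mathbf a$.*

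PROOF. Let $C=(A,B)$, and let $w$ be a witness of $(C,gh)$ in $N\cup K$. Call a variable $v$ of $B$ *loose* if either it is existential and $w(v)$ is a constant, or it is exported and $h(v)$ is not in $\mathbf a$. Let $B_0$ consist of the atoms that have no loose variable and that $w$ sends into $K$.

Suppose some homomorphism $u:B_0\to N$ agrees with $gh$ on exported variables. Extend $u$ to the remaining existential variables by an arbitrary constant. Send each exported $x$ to $f_L(h(x))$ and each existential $v$ to $\langle w(v),u(v)\rangle$. The first projection of this map is $w$. An atom that $w$ sends into $K$ either acquires a stand-in, or belongs to $B_0$ and has its second projection in $N$. So the map is an $f_L$-witness in $N^+$, contrary to assumption.

Thus no such $u$ exists. This forces $w(B_0)=K$, since proper subinstances of $K$ map to $N$. Each $c_i$ is therefore $w(v)$ for some variable $v$ of $B_0$. As $v$ is not loose, it is exported and $h(v)=a_i$. Define $\theta$ on the exported variables of $B_0$ by $h(x)=a_{\theta(x)}$. Then $\theta$ is onto, and $(C,\theta)$ obstructs $N$ because $B_0\subseteq B_\theta$. □

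For a tuple $\mathbf b$ with $g(\mathbf b)=\mathbf c$, let $K[\mathbf b]$ be a copy of $K$ with fresh nulls and with $\mathbf b$ in place of $\mathbf c$. Define
$$N_L=g^*N\ \cup\bigcup_{g(\mathbf b)=\mathbf c,\ \mathbf b\ne\mathbf a}K[\mathbf b].$$

**LEMMA 3.6.** *Let $L=(I',g,\mathbf a)$ be a lift with at most $n$ values.*

1. *If $L$ fails in $N^+$, then $N_L$ is not a solution for $I'$.*
2. *Suppose that $N_L$ is not a solution for $I'$ and that $L$ does not fail in $Y$, where $Y\in\{N^+,N^{++}\}$. Then the proper separation $(N',K')=\mathsf{sep}(N_L,\mathsf{trim}(f_L^*Y))$ for $I'$ satisfies $\mu(K')>\mu(K)$.*

PROOF. (1) It suffices to give a homomorphism $N_L\to N^+$ that agrees with $f_L$ on constants. On $g^*N$, send the copy of a value $v$ to $\langle v,v\rangle$.

For $K[\mathbf b]$, choose $i$ with $b_i\ne a_i$. Then $f_L(b_i)$ is a stand-in. The facts of $K$ not containing $c_i$ form a proper subinstance, so they map to $N$ by some $u$ that fixes constants. Extend $u$ to all nulls of $K$ by an arbitrary constant, and send the copy of a null $v$ to $\langle v,u(v)\rangle$. Each resulting fact is of the second or third kind in the definition of $N^+$.

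(2) There is a homomorphism $\varphi:K'\to Y$ that agrees with $f_L$ on constants. Applying the projection of Lemma 3.4 once or twice, with the identity on $K$, gives a homomorphism $p:K'\to N\cup K$ that agrees with $g$ on constants.

If $p(K')$ omitted a fact of $K$, then (1) would give $K'\to_{I'}g^*N\subseteq N'$, which is impossible. So $p(K')\supseteq K$, and $K'$ has at least as many facts, values and nulls as $K$.

If all three numbers were equal, $p$ would be an isomorphism onto $K$ sending nulls to nulls. Then $K'$ would be $K[\mathbf b]$, up to renaming nulls, for some $\mathbf b$ with $g(\mathbf b)=\mathbf c$. If $\mathbf b\ne\mathbf a$, then $K'\to_{I'}N_L\subseteq N'$, which is impossible. If $\mathbf b=\mathbf a$, then $\varphi$ gives $K\to_I Y$, contradicting Lemma 3.4. □

For a lift $L$ that fails in $N^+$, obtain $\min(L)$ by deleting source facts as long as the result is a lift that fails in $N^+$. By Lemma 3.5, its source instance is the image of a trigger, so it has at most $n$ values.

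The product of $L=(I',g,\mathbf a)$ with $(I_1,\mathbf b)$ is the lift on $I'\times I_1$ whose tuple is $(\langle a_i,b_i\rangle)_i$ and whose homomorphism applies $g$ to the first coordinate. It is *defined* if the tuples have equal length and these pairs occur in $I'\times I_1$. If both factors fit a key, then the product is defined and fits that key.

Figure 1 shows how a negative example is processed.

```
generalize(I0, J0):
  I  := a minimal subinstance of I0 for which J0 is not a solution
  g0 := the inclusion of I in I0
  (N,K) := sep(J0, all target facts over adom(I))
  loop
    L := (I, identity, c);  Y := N+          // write L = (I', g, a)
    if L fails in N+ then
      L := min(L)
      for each stored (I1, b) do
        if L × (I1,b) is defined and fails in N+ then
          L := min(L × (I1,b))
      if L fails in N++ then return (I', a)
      Y := N++
    (N,K) := sep(N_L, trim(f_L* Y))          // a separation for I'
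    I := I';  g0 := g0 ∘ g
```

**Figure 1: Processing a negative example**

If a stored $(I_1,\mathbf b)$ is multiplied into $L$ during the final round, the projections provide a homomorphism $(I',\mathbf a)\to(I_1,\mathbf b)$. We say that this homomorphism is *recorded*.

**LEMMA 3.7.** *On a negative example $(I_0,J_0)$, the procedure efficiently returns some $(I',\mathbf a)$ with at most $n$ values such that*

1. *$(I',g',J_0)$ is negative for some homomorphism $g':I'\to I_0$;*
2. *$(I',\mathbf a)$ is critical for some key $\kappa$, and a homomorphism is recorded to every stored instance that fits $\kappa$.*

PROOF. The set of all target facts over $adom(I)$ is a solution, so the initial separation exists.

Each round that does not return meets the hypotheses of Lemma 3.6(2). Indeed, either $L$ is the identity lift and $N_L\to_I N$, or $L$ fails in $N^+$ and Lemma 3.6(1) applies. Hence $\mu(K)$ increases, and there are at most $3n$ rounds. The instance $N_L$ contains at most $n^k$ copies of $K$, since there are none in the first case and $l\le k$ in the second. By Lemmas 3.1 and 3.3, each round increases the number of values of $N$ by an additive term $n^{O(k+1)}$. The instances $N^+$ and $N^{++}$ are only polynomially larger than $N\cup K$ and $I$. This proves efficiency.

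For (1), we use the following invariant: every trigger in $I$ with a $g_0$-witness in $J_0$ has a witness in $N$. It holds initially because $J_0\subseteq N$. It is preserved because the next $N$ contains $g^*N$. At the end, $g^*N$ is not a solution for $I'$, by Lemma 3.6(1). So $g'=g_0g$ is as required.

For (2), apply Lemma 3.5 to the separation $(N^+,K)$. The final lift fails in $N^{++}$, so it fits a key $\kappa$ that obstructs $N^+$. Consequently, *every* lift that fits $\kappa$ fails in $N^+$. If $(I',\mathbf a)$ fits $\kappa$ via $h$, then the image of $h$ gives such a lift, and it equals $I'$ by minimality. Thus $(I',\mathbf a)$ is critical.

The final lift maps to every earlier lift of its round, preserving the tuple, so these all fit $\kappa$. When a stored instance fitting $\kappa$ was considered, the product therefore fitted $\kappa$ and failed in $N^+$. So that instance was multiplied into $L$. □

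### 3.3 The algorithm

The algorithm keeps an initially empty list of entries $(I,\mathbf a,J)$, where $J$ is a trimmed solution for $I$. Its hypothesis $\mathcal H$ consists of the constraints $(I,K)$, for all entries and all blocks $K$ of $J$. An *update* on an example first determines the label by a membership query, and then proceeds as follows.

- If the example is positive, apply Lemma 3.2 to each entry. Replace $J$ whenever a solution with more nulls is found.
- If it is negative, run Figure 1 to obtain $(I',\mathbf a)$. Unless some recorded homomorphism is an isomorphism, store $(I',\mathbf a,\mathsf{trim}(X))$, where $X$ consists of all target facts over $adom(I')$.

**LEMMA 3.8.** *If an update leaves the list unchanged, then $\mathcal H$ classifies the example correctly. In any sequence of updates, at most $n^2(k+1)^k(n^{k+1}+1)$ change the list.*

PROOF. For positive examples, the first claim is Lemma 3.2. Suppose a negative example $(I_0,J_0)$ causes no change. By Lemma 3.7(1), some entry $(I,\mathbf a,J)$ has a homomorphism $g:I\to I_0$ for which $(I,g,J_0)$ is negative. If the example satisfied $\mathcal H$, then each block of $J$, and hence $J$ itself, would map to $J_0$ in agreement with $g$. This would make $(I,g,J_0)$ positive.

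Assign to each entry the key given by Lemma 3.7(2) when it was created. Suppose a new entry on $I'$ has the same key as an older entry on $I$. A homomorphism $I'\to I$ is then recorded. Its image is all of $I$, because the new entry fits the key and the old one is critical for it. It is not an isomorphism, so $I'$ has more values than $I$.

Each key is thus assigned to at most $n$ entries. By Lemma 3.1, the solution in each entry is replaced at most $n^{k+1}$ times. □

PROOF OF THEOREM A. Repeatedly submit $\mathcal H$ as an equivalence query and update on the counterexample. By Lemma 3.8, the answer is "yes" after $n^{O(k+1)}$ queries. Each hypothesis has width at most $k$, and each update takes time $(n+m)^{O(k+1)}$. □

PROOF OF THEOREM C. We use Occam's razor, as in [20]. Given a sample, update on its examples until a complete pass causes no change. By Lemma 3.8, this takes polynomial time and produces a hypothesis consistent with the sample. After renaming variables, the hypothesis has bit length at most $s=n^{O(k+1)}$, independently of the sample. By the union bound of [6], a sample of size $O((s+\log(1/\delta))/\epsilon)$ suffices. □

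## 4. HARDNESS OF LEARNING FOR UNBOUNDED WIDTH

We encode a hidden family of sets as a mapping. One additional constraint ensures that short membership queries reveal only which *small* sets lie inside a member of the family. We first show that it is hard to reconstruct a family of moderate size from this information.

### 4.1 A hard covering problem

We use two published results.

- **Gap coloring [16].** For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.
- **Parallel repetition [17].** For every $\eta>0$ and every bound on the size of the answer sets, there is $\alpha<1$ with the following property. If a two-prover one-round game has value at most $1-\eta$, then its $t$-fold parallel repetition has value at most $\alpha^t$.

Let $\mathcal F$ be a family of sets, called *faces*. A family $\mathcal S$ *realizes $\mathcal F$ up to $s$* if, among sets of size at most $s$, the faces are exactly the subsets of members of $\mathcal S$.

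**PROPOSITION 4.1.** *Fix an integer $q\ge8$. From a graph with a sufficiently large number $\nu$ of edges, one can compute in time $\nu^{O(\log\nu)}$ an integer $d=\Theta(\log\nu)$, a set $\Omega$ of size at most $2^d$, and a family $\mathcal F$ of subsets of $\Omega$, each of size at most $qd$, such that:*

1. *if the graph is 3-colorable, some family of at most $2^{(q+1)d}$ sets realizes $\mathcal F$ up to $qd$;*
2. *if the graph is far, no family of at most $q^{qd}$ sets realizes $\mathcal F$ up to $d$.*

The proof needs a code and a system of equations. Put $\gamma=q^{-q}/4$.

**LEMMA 4.2.** *There are an integer $\lambda$ and $\beta\in(0,1/4)$, depending only on $\gamma$, with the following property. For every fixed $t$ and all large $r$, there are $v_1,\dots,v_{\lambda r}\in\mathbb F_2^r$ such that*

1. *$|\mathbb E_j(-1)^{u\cdot v_j}|\le\gamma/2$ for every nonzero $u\in\mathbb F_2^r$;*
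2. *any set of at most $2\beta r$ of the vectors is linearly independent, even after their first $10t$ coordinates are deleted.*

*They can be found in time $2^{O(r^2)}$.*

PROOF. Let $\lambda=\lceil8/\gamma^2\rceil$, and choose the vectors at random. By Hoeffding's inequality, (1) fails with probability at most $2^{r+1}e^{-r}$. For small enough $\beta$, there are at most $2^{r/2}$ nonempty sets of at most $2\beta r$ indices. For each of them, the shortened vectors sum to zero with probability $2^{10t-r}$. Suitable vectors therefore exist, and exhaustive search finds them. □

Put $Q=\lceil q/\beta\rceil$ and $\rho=5Q+1$. We define a system of equations over $\mathbb F_3$. Each vertex $a$ has variables $a_1,\dots,a_\rho$, whose sum is its *color*. Each edge $ab$ has private variables $x_{j,i},y_{j,i},s_j$ and, for $1\le i,j\le\rho$, the equations
$$x_{0,i}=a_i-b_i,\qquad x_{j,i}=s_jx_{j-1,i}+y_{j,i}-y_{j,i-1},\qquad x_{\rho,i}=\begin{cases}1&i=1,\\0&i>1,\end{cases}$$
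where $y_{j,0}$ means $y_{j,\rho}$. Each equation has at most five variables.

For fixed $j$, the middle equations can be solved for the $y_{j,i}$ exactly when $\sum_i x_{j,i}=s_j\sum_i x_{j-1,i}$. So an assignment to the vertex variables extends to a solution exactly when its coloring is proper. In a solution, all $s_j$ and all row sums $\sum_i x_{j,i}$ are nonzero.

**LEMMA 4.3.** *Consider the subsystem belonging to a set of edges, a proper coloring $\chi$ of these edges' endpoints, and a set $V$ of fewer than $\rho$ variables. Every solution of the subsystem agrees on $V$ with a solution whose coloring is $\chi$.*

PROOF. Choose $i$ such that $V$ contains no variable of the form $a_i$ or $x_{j,i}$. Choose $j^*\ge1$ such that $V$ contains no variable of the form $s_{j^*}$ or $y_{j^*,i'}$. Change the variables $a_i$ to obtain the coloring $\chi$.

On an edge where $a_i-b_i$ has increased by $\Delta$, add $s_j\cdots s_1\Delta$ to $x_{j,i}$ for $0\le j<j^*$. Now only the middle equations with $j=j^*$ can fail. Rows $j^*-1$ and $j^*$ both have nonzero sum, so new values of $s_{j^*}$ and the $y_{j^*,i'}$ repair these equations. No variable of $V$ has changed. □

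PROOF OF PROPOSITION 4.1. Consider the following game. One prover receives a random equation, and the other receives a random variable of that equation. They win if they return a satisfying assignment and a matching value. The system has $\xi=\rho(\rho+2)\nu$ equations, so for far graphs the game has value at most $1-\delta/(5\rho(\rho+2))$. Choose a constant $t$ such that the $t$-fold repetition then has value less than $\gamma^4/4$. Put $r=\lceil t\log_2\xi\rceil$ and $d=2r$, and take the vectors of Lemma 4.2.

*Construction.* A *cell* is a $t$-tuple of equations. A *label* for a cell gives an assignment to the variables of each of its equations, and is encoded in $10t$ bits. Labels for a set of cells are *admissible* if, for each $\tau\le t$, their $\tau$-th assignments are restrictions of one solution of the subsystem for the edges to which their $\tau$-th equations belong.

A *position* is a pair $(X,j)$, where $X$ is a cell and $1\le j\le\lambda r$. Let $\Omega$ consist of all pairs of a position and a bit. Then $|\Omega|\le2\lambda r2^r\le2^d$. A *message* $u\in\mathbb F_2^r$ for $X$ gives position $(X,j)$ the bit $u\cdot v_j$. Its first $10t$ coordinates are read as a label.

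A cell is *heavy* for $Z\subseteq\Omega$ if $Z$ mentions more than $\beta d$ of its positions. A set $Z$ of size at most $qd$ is a face if

- it gives at most one bit to each position, and
- its heavy cells have messages that agree with $Z$ and carry admissible labels.

At most $Q$ cells are heavy. So $\mathcal F$ can be listed in time $\nu^{O(\log\nu)}$.

*Proof of (1).* Fix a proper coloring $\chi$. Draw a solution with coloring $\chi$ by choosing the vertex variables uniformly subject to $\chi$, and then a uniform extension independently on each edge. Draw $t$ such solutions independently, and use the $\tau$-th to label the $\tau$-th equation of every cell. Complete each label to a message by independent uniform bits. Let $S\subseteq\Omega$ record the resulting bit at every position. All subsets of $S$ of size at most $qd$ are faces.

Conversely, let $Z$ be a face. Its heavy cells involve at most $5Q<\rho$ variables in each repetition. By Lemma 4.3, their admissible labels arise from solutions with coloring $\chi$ of $t$ subsystems of constant size. So these labels are drawn with probability at least a constant $p_0>0$.

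Condition on all labels, with these among them. On a heavy cell, $Z$ imposes a consistent system of linear equations on the random bits. On any other cell it imposes independent equations, by Lemma 4.2(2). Hence $\Pr[Z\subseteq S]\ge p_02^{-qd}$.

Now draw $2^{(q+1)d}$ sets independently. A given face lies in none of them with probability at most $\exp(-p_02^d)$. There are only $2^{O(d^2)}$ faces, so some outcome realizes $\mathcal F$ up to $qd$.

*Proof of (2).* Let $S$ be a set whose subsets of size at most $d$ are all faces. We claim that $S$ mentions at most a $2\gamma$ fraction of the positions. Suppose not. Then more than a $\gamma$ fraction of the cells are *dense*, meaning that $S$ mentions at least a $\gamma$ fraction of their positions.

For a dense cell $X$, choose a basis among the vectors $v_j$ at these positions, and let $Z_X$ be the corresponding subset of $S$. The messages agreeing with $Z_X$ form a coset $\Lambda_X$ of the space $\Lambda$ orthogonal to these vectors. By Lemma 4.2(1),
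$$\gamma\le\Pr_j[v_j\perp\Lambda]=\mathbb E_{u\in\Lambda}\mathbb E_j(-1)^{u\cdot v_j}\le\frac1{|\Lambda|}+\frac\gamma2 .$$
Thus $|\Lambda_X|\le2/\gamma$, and $r\ge|Z_X|\ge r-\log_2(2/\gamma)>\beta d$. For any dense cells $X,X'$, the set $Z_X\cup Z_{X'}$ is therefore a face in which both are heavy. So $\Lambda_X$ and $\Lambda_{X'}$ contain messages with jointly admissible labels.

This gives a strategy for the repeated game. The first prover, given $X$, returns the label of a random member of $\Lambda_X$. The second samples a cell $X'$ from the distribution of the first prover's question conditional on its own, and answers according to a random member of $\Lambda_{X'}$. Undefined answers are arbitrary. The cells $X,X'$ are conditionally independent and identically distributed, so by Cauchy–Schwarz both are dense with probability at least $\gamma^2$. The provers win with probability at least $\gamma^2(\gamma/2)^2$, contradicting the choice of $t$. This proves the claim.

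For large $\nu$, at least half of all $d$-tuples of positions lie in pairwise distinct cells. With all bits zero, each such tuple gives a face, since no cell is heavy. By the claim, one member of a realizing family accounts for at most a $(2\gamma)^d$ fraction of all tuples. The family therefore has at least $(2\gamma)^{-d}/2>q^{qd}$ members. □

### 4.2 Answering membership queries

Let $\mathbf S$ have a unary relation $\mathit{Root}$ and binary relations $\mathit{Next},\mathit{Step},\mathit{Val}$. Let $\mathbf T$ have binary relations $E,F,G$. Take $q,d,\Omega,\mathcal F$ as above, and write $\Omega=\{1,\dots,\omega\}$ and $D=qd$.

Let $A$ consist of $\mathit{Root}(p_0)$ and, for $i\in\Omega$ and $1\le j\le q$, the atoms
$$\mathit{Next}(p_{i-1},p_i),\quad \mathit{Step}(p_{i-1},p_i),\quad \mathit{Step}(p_i,p_i),\quad \mathit{Val}(p_i,c_{ij}).$$
For $Z\subseteq\Omega$, let
$$K_Z=\{E(y,p_0)\}\cup\{E(y,z_i),\,F(u_i,z_i),\,G(u_i,c_{ij}) : i\in Z,\ 1\le j\le q\}.$$

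We also define a constraint $C_0$. Its body contains $\mathit{Root}(x_0)$ and, for each $s=1,\dots,D+1$,

- a path from $x_{s-1}$ to $x_s$ through fresh variables, made of one $\mathit{Next}$ atom followed by $\omega$ $\mathit{Step}$ atoms;
- the atoms $\mathit{Val}(x_s,x_{sj})$ for $1\le j\le q-1$.

Its head consists of $F(u,x_0)$ and all atoms $G(u,x_{sj})$, where $u$ is existential. For a family $\mathcal S$ of subsets of $\Omega$, put
$$\mathcal M_{\mathcal S}=\{C_0\}\cup\{(A,K_S):S\in\mathcal S\}.$$

**LEMMA 4.4.** *Suppose $\mathcal S$ realizes $\mathcal F$ up to $D$. Given only $\mathcal F$ and the parameters, one can answer any membership query for $\mathcal M_{\mathcal S}$ of length at most $q^D$ in time $\nu^{O(\log\nu)}$.*

PROOF. Let the query be $(I,J)$. All our bodies and heads have trees as their Gaifman graphs. So the existence of a homomorphism from any of them, with some values prescribed, is decidable in polynomial time. Since $C_0$ exports $O(\log\nu)$ variables, we can check it by enumerating their values. If it fails, the answer is negative. Assume that it holds.

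Given $h:A\to I$, call $i\in\Omega$ *saturated* if, for some $u$, the instance $J$ contains $F(u,h(p_0))$ and $G(u,h(c_{ij}))$ for all $j\le q$. We claim that at most $D$ indices are unsaturated.

Otherwise take unsaturated indices $i_1<\dots<i_{D+1}$. For each vector $(j_1,\dots,j_{D+1})\in\{1,\dots,q\}^{D+1}$, map the body of $C_0$ into $A$ by sending $x_s$ to $p_{i_s}$ and the variables $x_{sj}$ onto the $c_{i_sj}$ with $j\ne j_s$. Composing with $h$ gives a trigger, whose witness provides a value $u$ of $J$. Two vectors that differ in coordinate $s$ cannot have the same $u$, as that would saturate $i_s$. So $J$ has at least $q^{D+1}$ values, contrary to the length bound.

For saturated $i$, the atoms involving $z_i$ and $u_i$ can always be satisfied by sending $z_i$ to $h(p_0)$. Hence $K_S$ has a witness under $h$ exactly when $K_Z$ does, where $Z$ is the set of unsaturated members of $S$. This $Z$ is a face. Conversely, every face is contained in a member of $\mathcal S$.

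Thus $(I,J)$ is positive if and only if it satisfies $(A,K_Z)$ for all $Z\in\mathcal F$. These constraints export $O(\log\nu)$ variables each, and can be checked by enumeration. □

### 4.3 Answering equivalence queries

All counterexamples will have the same source instance $I_0$. It consists of $A$, a disjoint primed copy of $A$ without its $\mathit{Root}$ fact, and all facts $\mathit{Step}(a,b)$ with $a\in\{p_i,p_i'\}$, $b\in\{p_j,p_j'\}$ and $j-i\in\{0,1\}$. The values $p_i,p'_i,c_{ij},c'_{ij}$ have *level* $i$. In this subsection, $\to$ between target instances means $\to_{I_0}$.

For a mapping $\mathcal H$, let $U(\mathcal H)$ be its chase on $I_0$. This is the union, over all triggers $((A',B'),h)$ in $I_0$, of a copy of $B'$ with $h$ applied to the exported variables and fresh nulls for the others. An instance $J$ is a solution for $I_0$ exactly when $U(\mathcal H)\to J$.

A *pattern* is a nonempty target instance $K$ whose facts join either two distinct nulls or a null and a constant, such that the facts of the first kind form a rooted tree on the nulls. The *top* of a fact is its null nearest the root, and its *bottom* is its other value. The *branch* of a fact consists of that fact and, if its bottom is a null, all facts below that null. A branch *occurs at* $a$ in $U$ if it maps to $U$, fixing constants, with its top sent to $a$.

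The following is a version of the standard dual of a tree [15, 2].

**LEMMA 4.5.** *For every pattern $K$, one can construct an instance $J(K)$ with at most $2^{|K|}$ nulls, in time polynomial in $2^{|K|}$ and $|I_0|$, such that*

1. *$K\not\to J(K)$;*
2. *if $K\not\to U$ and no branch of $K$ occurs at a constant in $U$, then $U\to J(K)$.*

PROOF. Let $out(v)$ be the set of facts with top $v$. The nulls of $J(K)$ are the subsets of $K$ that do not include $out(\text{root})$. Each is its own *type*, and constants have empty type. A value *accepts* a null $v$ of $K$ if its type includes $out(v)$. It accepts a constant if it equals that constant.

Put a fact in $J(K)$ if the following holds for every $e\in K$ with the same relation symbol: if the value in the position of the bottom of $e$ accepts that bottom, then the type of the other value contains $e$.

By induction from the leaves, a homomorphism $K\to J(K)$ sends each value to one that accepts it. Nothing accepts the root, which proves (1).

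For (2), send each null of $U$ to the set of facts whose branches occur at it. This set is a null of $J(K)$, since $K\not\to U$. For constants the corresponding set is empty, in agreement with their type. Facts are preserved because distinct branches with the same top share no other null, so their occurrences can be combined. □

Each $K_Z$ is a pattern with root $y$. The following patterns, each with a single null $u$, are called *forbidden*:

- (a) $\{R(c,u)\}$ for $R\in\{E,F,G\}$ and any constant $c$, and $\{E(u,c)\}$ and $\{F(u,c)\}$ for any constant $c\ne p_0$;
- (b) $\{F(u,p_0),G(u,c_{i1}),\dots,G(u,c_{iq})\}$ for $i\in\Omega$;
- (c) $\{G(u,b_1),\dots,G(u,b_q)\}$, where, for some $i$, each $b_j$ is $c_{ij}$ or $c'_{ij}$, and at least one is primed.

A mapping is *clean* if no forbidden pattern maps into its chase. Each $\mathcal M_{\mathcal S}$ is clean. Indeed, (a) is excluded by the form of the heads. A trigger of $C_0$ uses at most $q-1$ values of each level in its $G$-facts. A trigger of $(A,K_S)$ uses no primed value and creates no fact $F(u,p_0)$.

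In the chase of a clean mapping, no branch of a forbidden pattern or of any $K_Z$ occurs at a constant. For the branch with top $z_i$, this follows from (a) and (b). For all other branches it follows from (a).

**LEMMA 4.6.** *Given any GLAV mapping $\mathcal H$ of length $|\mathcal H|$, one can do one of the following in time polynomial in $|\mathcal H|$ and $\omega$:*

1. *find a forbidden pattern that maps into $U(\mathcal H)$; or*
2. *determine that $\mathcal H$ is clean, and compute a family $\mathcal S_{\mathcal H}$ of at most $|\mathcal H|$ sets such that $K_Z\to U(\mathcal H)$ if and only if $Z$ is contained in a member of $\mathcal S_{\mathcal H}$.*

*For $\mathcal H=\mathcal M_{\mathcal S}$, this family is $\mathcal S$.*

PROOF. We can decide in polynomial time whether an arbitrary body maps into $I_0$ with some values prescribed. Its atoms determine whether each variable goes to a $p$-value or a $c$-value. Whether the image is primed must be constant along $\mathit{Next}$ and $\mathit{Val}$ atoms, and $\mathit{Root}$ forces the value $p_0$. The levels must satisfy a system of integer difference constraints. The second indices of $c$-values are unconstrained.

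This test detects patterns of kind (a). If there are none, the null of a pattern of kind (b) or (c) must map to a null, so its facts come from one trigger. We detect these patterns by trying all choices of at most $q+1$ head atoms.

Now let $\mathcal H$ be clean, and discard the constraints that have no trigger in $I_0$. Call a body variable *anchored* if an undirected path of $\mathit{Next}$ and $\mathit{Val}$ atoms connects it to a variable in a $\mathit{Root}$ atom. An anchored variable has an unprimed image, of the same level in every trigger. Two operations turn triggers into triggers:

- moving all unanchored variables to the primed versions of their images;
- changing the second index of the $c$-value assigned to any one variable.

Consider each existential variable $y$ that occurs in a head atom $E(y,x)$ with $x$ exported. Let $S_y$ contain $i$ if that head has atoms
$$E(y,z),\ F(u,z),\ G(u,x_1),\dots,G(u,x_q),$$
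where $z,u$ are existential and $x_1,\dots,x_q$ are distinct anchored variables that take $c$-values of level $i$. Let $\mathcal S_{\mathcal H}$ consist of these sets.

Suppose $Z\subseteq S_y$, and take any trigger of the constraint. It sends $x$ to $p_0$, by (a). By the second operation, we can send the variables chosen for each $i\in Z$ to $c_{i1},\dots,c_{iq}$. Different levels use different variables, so we can do this for all $i\in Z$ at once. Hence $K_Z\to U(\mathcal H)$.

Conversely, suppose $K_Z\to U(\mathcal H)$. No branch occurs at a constant, so all nulls map to nulls. They are connected, so all facts in the image come from a single trigger. For $i\in Z$, the values $c_{i1},\dots,c_{iq}$ come from distinct exported variables. If one of these were unanchored, the first operation would produce a pattern of kind (c). Thus $Z\subseteq S_y$ for the variable $y$ that gives rise to the image of the root.

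The last statement follows from the definition of $S_y$. □

PROOF OF THEOREM B. Suppose a learner for $\mathrm{GLAV}(\mathbf S,\mathbf T)$ runs in time $(n+m)^e$ for an integer $e\ge1$. Put $q=2^{3e}$. Given a graph that is either 3-colorable or far, apply Proposition 4.1. Small graphs are handled directly.

Run the learner with size bound $n=2^{3qd-1}$ for at most
$$T=q^{qd}=(2^{3qd})^e$$
steps. Answer membership queries by the procedure of Lemma 4.4. Treat the final output as one more equivalence query. On an equivalence query $\mathcal H$, apply Lemma 4.6 and take the first applicable action.

1. If a forbidden pattern $K$ maps into $U(\mathcal H)$, return $(I_0,J(K))$.
2. If a non-face $Z$ of size at most $d$ lies in a member of $\mathcal S_{\mathcal H}$, return $(I_0,J(K_Z))$.
3. If a face $Z$ of size at most $d$ lies in no member of $\mathcal S_{\mathcal H}$, return $(I_0,J(K_Z))$.
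4. Otherwise, stop and accept the graph.

Reject if the simulation ends in any other way. Since $T=\nu^{O(1)}$, the whole procedure takes time $\nu^{O(\log\nu)}$.

If we accept, then $\mathcal S_{\mathcal H}$ has at most $T$ members and realizes $\mathcal F$ up to $d$. By Proposition 4.1(2), the graph is not far.

Now suppose the graph is 3-colorable, and take $\mathcal S$ from Proposition 4.1(1). We check that all answers are correct for the goal $\mathcal M_{\mathcal S}$. For membership queries, this is Lemma 4.4.

In actions 1 and 2, the pattern maps into $U(\mathcal H)$ but not into the chase of the clean mapping $\mathcal M_{\mathcal S}$. By Lemma 4.5, the example is negative for $\mathcal H$ and positive for $\mathcal M_{\mathcal S}$. In action 3, $\mathcal H$ is clean, and the same argument applies with the two mappings exchanged.

The goal has length at most $2^{(q+2)d}d^{O(1)}$. Every pattern used has at most $(q+2)d+1$ facts, so every counterexample has length at most $2^{(2q+4)d}d^{O(1)}$. Since $q\ge8$, both bounds are at most $2^{3qd-1}$ for large $\nu$.

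So, unless we accept earlier, the learner produces a mapping equivalent to the goal within $T$ steps. Actions 1–3 cannot apply to that mapping, and we accept. We have solved gap coloring in time $\nu^{O(\log\nu)}$, which proves the theorem. □

## 5. CONCLUDING REMARKS

Efficient exact learnability with membership and equivalence queries extends from GAV mappings to GLAV mappings of any fixed width. Under a standard complexity assumption, it does not extend to all GLAV mappings, and the hard goals have tree-shaped bodies and heads.

Several questions remain open. We do not know whether time $f(k)(n+m)^{O(1)}$ is possible for some function $f$. Theorem B concerns one pair of schemas and learners whose hypotheses are GLAV mappings. It would be interesting to determine exactly which schemas are hard, and whether $\mathrm P\ne\mathrm{NP}$ suffices for the lower bound.

## 6. REFERENCES

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

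[2] B. Alexe, B. ten Cate, P. G. Kolaitis, and W.-C. Tan. Characterizing schema mappings via data examples. *ACM Trans. Database Syst.*, 36(4), 2011.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1987.

[4] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

[5] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24(6), 1987.

[7] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57(2), 1998.

[8] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci.*, 75(1), 2009.

[9] S. Hosemann, J. C. Jung, C. Lutz, and S. Rudolph. Fitting ontologies and constraints to relational structures. arXiv:2508.13176, 2025.

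[10] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[11] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37(3), 1999.

[12] J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. In *STOC*, 1997.

[13] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. arXiv:1709.07314, 2017.

[14] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.*, 22(4), 1993.

[15] J. Nešetřil and C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Combin. Theory Ser. B*, 80(1), 2000.

[16] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

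[18] B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*, 2021. arXiv:2008.06824.

[19] B. ten Cate, V. Dalmau, and P. G. Kolaitis. Learning schema mappings. In *ICDT*, 2012.

[20] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255, 2022.

[21] B. ten Cate, P. G. Kolaitis, K. Qian, and W.-C. Tan. Active learning of GAV schema mappings. In *PODS*, 2018.
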